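# Sharp Population Bounds for Evolution Strategies with Derandomized Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A derandomized evolution strategy draws $k$ mutations in $\mathbb R^d$ once and reuses them at every iteration. We determine how many are needed for the success frequency to be within $\epsilon$ of the success probability, simultaneously for all convex quadratic functions, search points and step-sizes. The VC-dimension suggests $d^2/\epsilon^2$. The answer, up to absolute constants, is $\min(d/\epsilon^5,\ d^{7/4}/\epsilon^2)$, and in the first regime no deterministic choice of mutations does better. We deduce that $O(d)$ mutations give linear convergence for every condition number, provided that the success rate which triggers a step-size increase exceeds a sharp threshold $0.4237\ldots$

## 1 Introduction

Success-based evolution strategies adapt their step-size from the fraction of offspring which improve on the parent. Decock and Teytaud [6] proved linear convergence for such a strategy with mutations fixed in advance. Their key tool is a uniform law of large numbers: one sample estimates all success probabilities at once. They derive it from the VC-dimension, and remark that the resulting population is very large. We ask for the true size of this uniform error.

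There are good reasons to expect that order $d^2$ mutations are needed. For quadratic functions the successful mutations form an ellipsoid, and ellipsoids have VC-dimension $(d^2+3d)/2$ [1], which gives an error $O(d/\sqrt k)$. Moreover, a centered ellipsoid can be fitted through almost $d^2/4$ Gaussian points [5, 10]. However, a success ellipsoid has a special position: it passes through the parent, which is the center of the mutation distribution. We show that the error is then of order exactly
$$\psi(k,d)=\min\Big\{1,\ \Big(\frac dk\Big)^{1/5},\ \frac{d^{7/8}}{\sqrt k}\Big\}.$$

The closest results that we know concern other classes. Bartl and Mendelson [2] prove distribution-dependent uniform laws for variables with bounded densities. Here the densities are unbounded, and this determines the exponents. Dirksen, Mendelson and Stollenwerk [7] find a cubic dependence on the accuracy for random hyperplane tessellations, sharp up to logarithms. We borrow from that line of work the decomposition into a net and a local count of sign changes. Counting the traces of a set family on a point set is a known route to discrepancy lower bounds [8], which we combine with an entropy estimate and a barycenter argument.

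Section 2 gives the framework. Section 3 proves the matching bounds. Section 4 applies them to the algorithm of [6] and to some non quasi-convex functions. Section 5 discusses extensions and limitations.

## 2 A Pattern Search Method and Its Sampling Error

A *pattern* is a list $\delta_1,\dots,\delta_k\in\mathbb R^d$, with empirical measure $\mu_k$. Alg. 1 is the algorithm of [6], with its thresholds written as frequencies.

> **Algorithm 1.** Parameters: a pattern and $0<\alpha<\beta<1/2$. Initial state: $x\in\mathbb R^d$, $\sigma>0$.
>
> For $t=1,2,\dots$
> 1. Set $X_t=x$. Let $\hat p$ be the fraction of indices $i$ with $f(x+\sigma\delta_i)<f(x)$.
> 2. If $\hat p\le\alpha$, halve $\sigma$.
> 3. If $\hat p\ge\beta$, double $\sigma$.
> 4. If $\alpha<\hat p<\beta$, replace $x$ by a best point $x+\sigma\delta_i$.

### The Mutations

The law $\mu$ is either standard Gaussian or uniform in the ball of radius $\sqrt{d+2}$. The latter is the law of [6], rescaled to have identity covariance. We write $\delta$ for a vector of law $\mu$. A *random pattern* consists of $k$ independent copies of $\delta$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

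### The Sampling Error

Let $p=\Pr(f(x+\sigma\delta)<f(x))$ and
$$D=\sup_{f,x,\sigma}|\hat p-p|,$$
where $f$ ranges over the positive definite quadratic functions. This is the quantity in Eq. 18 of [6], without a bound on the conditioning.

Write $S(q)=\{z:q(z)<0\}$ and
$$Q=\{z\mapsto z^THz+g\cdot z+b\ :\ H\succeq0,\ b\ge0,\ \operatorname{tr}H+|g|+b=1\}.$$
Then $D$ is the supremum of $|\mu_k(S(q))-\mu(S(q))|$ over the $q\in Q$ with $b=0$. Singular matrices may be included because $S(q+t|z|^2)$ increases to $S(q)$ as $t\downarrow0$. Let $D^+\ge D$ be the supremum over all of $Q$.

Even and odd polynomials are orthogonal, so
$$\mathbb E\,q(\delta)^2\ge(\operatorname{tr}H+b)^2+|g|^2\ge\tfrac12\qquad(q\in Q).\tag{1}$$
This is where the position of the ellipsoid matters. For a general polynomial $v(z)=z^TEz-\operatorname{tr}E+g\cdot z+m$, with $E$ symmetric, we use the norm $\|v\|=\|E\|_F+|g|+|m|$.

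### Tools

We use symmetrization, contraction and the Gaussian Sudakov inequality [3], together with the following facts.

- **(T1)** By rotation invariance, $\operatorname{Var}(\delta^TE\delta)=2\theta\|E\|_F^2-(1-\theta)(\operatorname{tr}E)^2$. Here $\theta=1$ for the Gaussian and $\theta=(d+2)/(d+4)$ for the ball.
- **(T2)** [4] If $\nu$ is a log-concave probability and $q$ has degree at most 2, then $\nu(|q|\le t)\le C(t/\|q\|_{L^2(\nu)})^{1/2}$.
- **(T3)** [3] Let each of $Y_1,\dots,Y_N$ be a sum of $k$ independent centered variables whose absolute moments of order $j\ge2$ are at most $j!\,C^js$. Then $\mathbb E\max_l|Y_l|\le C'(\sqrt{ks\ln 2N}+\ln 2N)$.
- **(T4)** [3, Thm. 6.12] For a random pattern and a family of sets $A$, the variable $Z=\sup_A\#\{i:\delta_i\in A\}$ is self-bounding, so $\ln\mathbb Ee^Z\le(e-1)\mathbb EZ$.
- **(T5)** [9, Ch. 5] Let $P$ be a uniform orthogonal projection of rank $r$ in $\mathbb R^n$, $n\ge4$, and let $E$ be symmetric. Concentration on $SO(n)$ gives $\mathbb E\exp\big(t(\operatorname{tr}(EP)-\frac rn\operatorname{tr}E)\big)\le\exp(Ct^2\|E\|_F^2/n)$ for all $t$.
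- **(T6)** [12] If $N$ vectors $u\in[0,1]^k$ have mutual Euclidean distances at least $\rho$, and $\zeta$ is a vector of independent random signs, then $\mathbb E\max_u\zeta\cdot u\ge c\min(\rho\sqrt{\ln N},\rho^2)$.

## 3 Mathematical Analysis

**Main Theorem:** *Let $k,d\ge1$.*

*(i) A random pattern satisfies $c\,\psi(k,d)\le\mathbb ED\le\mathbb ED^+\le C\,\psi(k,d)$.*

*(ii) If $k\le c\,d^{9/4}$, then every pattern satisfies $D\ge c\,\psi(k,d)$.*

**Proof:** We start with an informal account of the exponents. Split a mutation as $(s,y)\in\mathbb R\times\mathbb R^{d-1}$, and consider the set $(s-1)^2<1-y^TPy/r$, where $P$ is a projection of rank $r$. The right-hand side fluctuates by $r^{-1/2}$, so the set essentially lies in a slab of width $r^{-1/4}$. The slab contains about $kr^{-1/4}$ mutations, while $P$ has about $rd$ degrees of freedom. These numbers agree when $r^{-1/4}=(d/k)^{1/5}$. The second regime begins when $r$ reaches order $d$.

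In the formal proof, Steps 1–3 give the upper bound and Steps 4–7 give the lower bounds.

**Step 1: showing that small perturbations change few signs.** We claim that for an absolute $c_0>0$, all $q\in Q$, all $\|v\|\le1$ and all $t>0$,
$$\mathbb E\big[e^{c_0|v(\delta)|}\,\mathbf 1_{|q(\delta)|\le t}\big]\le C\sqrt t.\tag{2}$$

Put $R=0$ for the Gaussian and $R(z)=d+2-|z|^2$ for the ball. We first check that $\mathbb Ee^{c_0(|v|+R)}\le C$ for some $c_0\le1/4$. For the Gaussian, this follows by diagonalizing $E$. For the ball, $\Pr(R>t)\le e^{-t/6}$ and
$$v=z^TE_0z+g\cdot z+\frac{\operatorname{tr}E}{d}(2-R)+m,$$
where $E_0$ is the traceless part of $E$. Let $G$ be a standard Gaussian vector with the same direction $U$ as $\delta$. Then $|\delta^TE_0\delta|\le3\,\mathbb E[\,|G^TE_0G|\mid U]$ and $|g\cdot\delta|\le3\,\mathbb E[\,|g\cdot G|\mid U]$. The inequalities of Jensen and Hölder reduce the bound to the Gaussian case.

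Since $\|E\|_{op}\le1$, the two measures $e^{c_0(\pm v+R)}d\mu$ are log-concave. Their masses are at most $C$. By Eq. 1, (T2) and Markov's inequality, the event $\{|q|\ge c,\ |v|\le C\}$ has $\mu$-probability at least $1/2$. Hence $q^2$ has integral at least $c$ under both measures. Applying (T2) to their normalizations and adding the results gives Eq. 2.

For $\eta>0$, define the weight
$$W=\min(1,\eta/|q|)=\eta\int_\eta^\infty\mathbf 1_{|q|\le t}\,t^{-2}\,dt.$$
For every $v$ and every integer $j\ge0$,
$$\mathbb E[W|v|^j]\le j!\,C^{j+1}\|v\|^j\sqrt\eta,\qquad \mathbf 1_{|q|\le|v|}\le W\,(1+|v|/\eta).\tag{3}$$
The first inequality follows by integrating Eq. 2, and the second by separating the cases $|q|\le\eta$ and $|q|>\eta$. Taking $\eta=\|v\|$ yields
$$\mu\big(S(q)\,\triangle\,S(q+v)\big)\le\mu(|q|\le|v|)\le C\|v\|^{1/2}.\tag{4}$$

**Step 2: bounding nets and local sign changes.** For $0<\eta\le1$, let
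$$h(\eta)=\begin{cases}d/\eta^2&\text{if }\eta\ge d^{-1/2},\\ d^2\ln\big(e/(\eta\sqrt d)\big)&\text{otherwise.}\end{cases}$$
The set $Q$ contains an $\eta$-net of cardinality at most $e^{Ch(\eta)}$. Indeed, the matrices $H$ lie in the unit ball of the nuclear norm, which has Gaussian width at most $C\sqrt d$. Sudakov's inequality handles $\eta\ge d^{-1/2}$. For smaller $\eta$, we subdivide each ball of radius $d^{-1/2}$ by a volume argument. The coordinates $g,m$ contribute a factor $(C/\eta)^{d+1}\le e^{Ch(\eta)}$.

Fix $q\in Q$ and let
$$Z_q=\sup_v\#\{i:\delta_i\in S(q)\triangle S(q+v)\},$$
the supremum being over $\|v\|\le\eta$ with $q+v\in Q$. We claim that
$$\mathbb EZ_q\le C\big(k\sqrt\eta+h(\eta)\big).\tag{5}$$

Put $\tilde z=(z,1)$ and $\nu=\min(1,\eta\sqrt d)\ge\eta$. Each admissible $v$ is a quadratic form in $\tilde z$ whose matrix has nuclear norm at most $6\nu$. By Eq. 3, symmetrization and contraction,
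$$\mathbb EZ_q\le Ck\sqrt\eta+\frac{C\nu}{\eta}\,\mathbb E\Big\|\sum_i\zeta_iW(\delta_i)\,\tilde\delta_i\tilde\delta_i^T\Big\|_{op}.$$
For a unit vector $u\in\mathbb R^{d+1}$, the polynomial $(u\cdot\tilde z)^2$ has norm at most 3. Since $W\le1$, Eq. 3 bounds the $j$-th moment of $W(\delta)(u\cdot\tilde\delta)^2$ by $j!\,C^j\sqrt\eta$.

Apply (T3) on a $1/4$-net of the sphere with at most $9^{d+1}$ points. The expected operator norm is then at most $C\big((kd\sqrt\eta)^{1/2}+d\big)$. Finally, $d\nu/\eta\le d(\nu/\eta)^2\le h(\eta)$, and Eq. 5 follows.

**Step 3: summing over scales.** Take nets at the scales $\eta_j=2^{-j}$, $0\le j\le J$, and approximate each $q$ by a nearest point $q_j$ of each net. There are at most $e^{Ch(\eta_j)}$ pairs $(q_{j-1},q_j)$. By Eq. 4, their sets differ in measure at most $C\sqrt{\eta_j}$. We apply (T3) to these increments and to the sets $S(q_0)$.

For the remainder, (T4) and Eq. 5 bound the expected maximum of $Z_q$ over the last net by $C(k\sqrt{\eta_J}+h(\eta_J))$. Together with Eq. 4, this gives
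$$\mathbb ED^+\le C\sqrt{\eta_J}+C\sum_{j=0}^J\bigg(\sqrt{\frac{\sqrt{\eta_j}\,h(\eta_j)}{k}}+\frac{h(\eta_j)}k\bigg).$$

- If $k\le d$, there is nothing to prove.
- If $d\le k\le d^{9/4}$, choose $\eta_J$ between $(d/k)^{2/5}$ and twice this value. The summands are $\sqrt{d/k}\,\eta_j^{-3/4}+(d/k)\eta_j^{-2}$, so the total is at most $C(d/k)^{1/5}$.
- If $k=wd^{9/4}$ with $w\ge1$, choose $\eta_J$ within a factor 2 of $d^{-1/2}/w$. The square roots decay geometrically on both sides of $\eta_j=d^{-1/2}$, and sum to at most $Cd^{7/8}/\sqrt k=Cd^{-1/4}w^{-1/2}$. The same bound holds for $\sqrt{\eta_J}$. The other terms sum to at most $Cd^{-1/4}\ln^2(ew)/w$, which is no larger up to a constant.

This proves the upper bound.

**Step 4: constructing hard ellipsoids.** Let $n=d-1\ge4$ and $z=(s,y)\in\mathbb R\times\mathbb R^n$. For an $n\times n$ matrix $M\succeq0$, put
$$V_M=1-y^TMy,\qquad A_M=\{(s/s_0-1)^2<V_M\},$$
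where the absolute constant $s_0\le1$ is chosen below. The defining polynomial is convex and vanishes at 0, so $|\mu_k(A_M)-\mu(A_M)|\le D$. Since $(s/s_0-1)^2$ is a constant multiple of an element of $Q$, Eq. 4 gives
$$\mu(A_M)\le C\big(\|M\|_F+|1-\operatorname{tr}M|\big)^{1/2}.\tag{6}$$
We claim that, for projections $P,P'$ of rank $1\le r\le n/4$,
$$\mu(A_{P/r})\ge c_1r^{-1/4},\qquad \mu(A_{P/r}\triangle A_{P'/r})\ge c_1r^{-1/4}\ \text{ if }\operatorname{tr}(PP')\le r/2.\tag{7}$$

Let $V=\sqrt r\,V_{P/r}$ and $V'=\sqrt r\,V_{P'/r}$. The variable $V$ is centered. Its variance is in $[1,2]$ by (T1), and its fourth moment is bounded by Step 1. Thus $\mathbb EV_+=\frac12\mathbb E|V|\ge c$, and the Paley–Zygmund inequality gives an absolute $a\in(0,1/4]$ such that
$$\Pr(V>a)\ge4a.\tag{8}$$
For suitable constants, each of the following events has probability at most $a$.

- $V>1/a$. This is Chebyshev's inequality.
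- $|V-V'|<c$. Indeed $\|P-P'\|_F^2\ge r$, so $\operatorname{Var}(V-V')\ge1$ by (T1), and (T2) applies.
- The conditional density of $s$ given $y$ is below $c$ somewhere on $[0,2s_0]$. Only the ball needs an argument. There $s$ is conditionally uniform on $[-\ell(y),\ell(y)]$, with $\mathbb E\ell^2=3$ and $\Pr(\ell\le2s_0)\le\Pr(|s|\le2s_0)\le C\sqrt{s_0}$. We fix $s_0$ small enough.

With probability at least $a$, we have $V>a$ and none of these events occurs. For such $y$, the sections of the two sets are concentric intervals in $[0,2s_0]$. Their half-lengths are $s_0r^{-1/4}\sqrt V$ and $s_0r^{-1/4}\sqrt{V'_+}$, which differ by at least $cr^{-1/4}$. Integrating over $y$ proves the second part of Eq. 7. The first part is the same argument without $V'$.

**Step 5: showing that barycenters are small.** Let $P$ be a uniform projection of rank $r$, and let $\mathcal C$ be an event of probability at least $e^{-\Lambda}$. Then $\bar M=\mathbb E[P/r\mid\mathcal C]$ has trace 1 and satisfies
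$$\|\bar M\|_F^2\le\frac1n+\frac{C\Lambda}{nr^2}.\tag{9}$$
To see this, let $E=\bar M-I/n$, so that $\operatorname{tr}E=0$ and $\|\bar M\|_F^2=1/n+\|E\|_F^2$. By Jensen's inequality and (T5),
$$tr\|E\|_F^2\le\ln\mathbb E[e^{t\operatorname{tr}(EP)}\mid\mathcal C]\le\Lambda+Ct^2\|E\|_F^2/n.$$
Taking $t=rn/(2C)$ gives Eq. 9.

**Step 6: showing that no pattern does better.** Fix any pattern. Let $r=\lceil K(k/d)^{4/5}\rceil$, where $K\ge4$ is a large absolute constant. The constants $C$ in this step do not depend on $K$. If $1\le k\le cd^{9/4}$ with $c$ small enough in terms of $K$, then $d$ is large and $r\le n/K$. It suffices to prove $D\ge cr^{-1/4}$, so we may assume $D\le r^{-1/4}$.

For a uniform $P$ of rank $r$, consider the random set $T=\{i:\delta_i\in A_{P/r}\}$, and let $\pi_i=\Pr(i\in T)$. We bound the entropy of $T$.

The sets $N_t=A_{(1-t)I/n}$ increase with $t\in[0,1]$. For $t\ge r^{-1/2}$, Eq. 6 gives
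$$\mu_k(N_t)\le\mu(N_t)+D\le C\sqrt t.$$
For fixed $y\ne0$, the variable $B=\frac nr\,y^TPy/|y|^2$ is a rescaled beta variable, with mean 1 and variance at most $2/r$. A point outside $N_t$ can belong to $A_{P/r}$ only if $y\neq0$ and $B<1-t$. Hence $\pi_i\le2/(rt^2)$ when $\delta_i\notin N_t$, and $\pi_i=0$ when $\delta_i\notin N_1$.

Group the points using the values $t_j=\min(1,2^jr^{-1/2})$. A Bernoulli variable of parameter $\pi$ has entropy at most $2\sqrt\pi$. So the entropy of $T$ is at most
$$\Lambda:=2\sum_i\sqrt{\pi_i}\le Ckr^{-1/4}\sum_{j\ge0}2^{j/2}2^{-j}\le CK^{-5/4}rd,$$
where we used $k\le d(r/K)^{5/4}$.

Some value $T_0$ therefore has probability at least $e^{-\Lambda}$. Let $\bar M$ be the barycenter associated with the event $\{T=T_0\}$. Both conditions $\delta_i\in A_M$ and $\delta_i\notin A_M$ are affine inequalities in $M$. Consequently, the mutations in $A_{\bar M}$ are exactly those indexed by $T_0$.

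By Eq. 9, $\|\bar M\|_F^2\le C/(Kr)$. For $K$ large, Eq. 6 gives $\mu(A_{\bar M})\le c_1r^{-1/4}/2$. On the other hand, any $P$ with $T=T_0$ has $\mu(A_{P/r})\ge c_1r^{-1/4}$. These two sets have the same empirical measure, so $D\ge c_1r^{-1/4}/4$. This proves (ii), and the lower bound of (i) in the same range.

**Step 7: large random patterns.** Let $k>cd^{9/4}$. If $d$ is bounded, a single half-space gives $\mathbb ED\ge c/\sqrt k$, which suffices. Otherwise take $r=\lfloor n/4\rfloor$.

By (T5), two independent uniform projections satisfy $\operatorname{tr}(PP')>r/2$ with probability at most $e^{-cd^2}$. For $c_2$ small, a union bound gives $N=\lceil e^{c_2d^2}\rceil$ projections such that Eq. 7 applies to every pair. Let $A^1,\dots,A^N$ be the corresponding sets.

We have $kd^{-1/4}\ge cd^2$. So, for $c_2$ small enough, Chernoff's bound shows that with probability at least $1/2$ every $A^l\triangle A^{l'}$ with $l\ne l'$ contains at least $ckd^{-1/4}$ mutations. By (T6),
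$$\mathbb E\max_l\sum_i\zeta_i\mathbf 1_{A^l}(\delta_i)\ge c\min\big(d^{7/8}\sqrt k,\ kd^{-1/4}\big)\ge c\,d^{7/8}\sqrt k.$$
All the $A^l$ have the same measure, so centering the indicators leaves the left-hand side unchanged. By symmetrization, it is at most $2k\,\mathbb ED$. □

## 4 Application to Quadratic and Piecewise Quadratic Functions

Accurate frequencies alone do not make Alg. 1 converge. It may alternate forever between a step-size with $\hat p\ge\beta$ and its double with $\hat p\le\alpha$. With $\Phi$ the standard normal distribution function, define
$$\beta^*=\max_{t>0}\Big[\Phi\big((2+\sqrt3)t\big)-\Phi\big((2-\sqrt3)t\big)\Big]\approx0.4237.$$

Consider $f(x)=\frac12(x-x^*)^TH(x-x^*)$, where $H\succ0$ has smallest eigenvalue $\lambda$ and condition number $\kappa$. Following [11], we use the normalized step-size $\tau=\sigma\operatorname{tr}H/(2|\nabla f(x)|)$. Its initial value is $\tau_0$.

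**Corollary 1:** *(i) There is a nondecreasing function $\alpha_0>0$ on $(\beta^*,1/2)$ with the following property. Let $\beta>\beta^*$ and $\alpha\le\alpha_0(\beta)$. If $k\ge Cd$, then with probability at least $1-e^{-ck}$ a random pattern ensures*
$$f(X_t)\le f(X_1)\exp\Big(-\frac{c\,\lambda}{\operatorname{tr}H}(t-t_0)\Big),\qquad t_0=C(1+|\ln\tau_0|+\ln\kappa),$$
*simultaneously for all such $f$, all initial states with $X_1\ne x^*$, and all $t$.*

*(ii) If $0<\alpha<\beta<\beta^*$ and $d\ge C$, there are such an $f$ and an initial state with $X_1\ne x^*$ from which Alg. 1 never moves, with probability at least $1-2e^{-ck}$.*

*Here and in the proof, the constants may depend on $\alpha$ and $\beta$ only.*

The order of $k$ in (i) is optimal. If $k\le d$, some $u\ne0$ satisfies $u\cdot\delta_i\ge0$ for all $i$, and no mutation succeeds at a point with gradient $u$.

**Proof:**

**Step 1: showing that doubling keeps the success probability away from zero.** Write $Y=\delta^TH\delta$ and $L=g\cdot\delta$. We claim that for each $\beta'>\beta^*$ there is $\alpha'>0$ such that, for all $d$, $H\succeq0$ and $g$,
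$$\Pr(Y+L<0)\ge\beta'\ \Longrightarrow\ \Pr(2Y+L<0)\ge\alpha'.\tag{10}$$

Otherwise, take a sequence satisfying the premise along which the second probability tends to 0. The second set is the first one scaled by $1/2$, so its probability is at least $2^{-d}\beta'$. Hence $d\to\infty$.

Normalize so that $\operatorname{tr}H+|g|=1$, and diagonalize $H$ with decreasing eigenvalues. Pass to a subsequence along which $\operatorname{tr}H$, each eigenvalue and each coordinate of $g$ converge. In the Gaussian case, the part of $Y$ beyond the first $J$ coordinates has variance at most $2/J$. The corresponding part of $L$ is Gaussian and independent of those $J$ coordinates. Thus $(Y,L)$ converges in law to
$$Y=y_0+\sum_{j\ge1}\lambda_j\xi_j^2,\qquad L=\sum_{j\ge0}g_j\xi_j,$$
with $y_0,\lambda_j\ge0$ and independent standard normal $\xi_j$. The ball gives the same limit, since $\delta$ is then a Gaussian vector times a factor tending to 1 in probability.

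The bound (T2) passes to the limit, so $Y+L$ has no atom at 0. The limit therefore satisfies $\Pr(Y+L<0)\ge\beta'$, and $2Y+L\ge0$ almost surely.

Conditioning the last inequality on $\xi_0,\dots,\xi_J$ gives $2y_J+2Y_J+L_J\ge0$. Here $Y_J$ and $L_J$ are the partial sums of the two series, and $y_J=y_0+\sum_{j>J}\lambda_j$. By continuity, this holds for every $\xi\in\mathbb R^{J+1}$. Replacing $\xi$ by $t\xi$ and taking the discriminant gives $L_J^2\le16y_JY_J$. In the limit,
$$L^2\le16y_0(Y-y_0).$$
If $y_0=0$, then $L=0$ and $Y+L\ge0$, a contradiction. If $y_0>0$, then $Y+L<0$ forces $L^2+16y_0L+16y_0^2<0$, that is,
$$4y_0(2-\sqrt3)<-L<4y_0(2+\sqrt3).$$
As $L$ is a centered Gaussian, this has probability at most $\beta^*$, again a contradiction. This proves Eq. 10.

Take $\beta'=(\beta+\beta^*)/2$ and the largest valid $\alpha'$, and set $\alpha_0=\min(\alpha',\beta^*)/2$. Let
$$\epsilon=\min\{\alpha/6,\ \beta-\beta',\ (1/2-\beta)/2\}.$$
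For $k\ge Cd$, the Main Theorem and the bounded differences inequality give $D\le\epsilon$ with probability at least $1-e^{-ck}$. We assume this in Steps 2 and 3.

**Step 2: showing that moves occur and are large enough.** Let $g=\nabla f(x)$, $u=g/|g|$ and $Y(z)=z^THz/\operatorname{tr}H$. A mutation $z$ succeeds when $\tau Y(z)+u\cdot z<0$. Apply Eq. 4 with $q$ equal to $u\cdot z$, to $Y$, and to $(\tau Y+u\cdot z)/(1+\tau)$. This gives respectively, for $\omega>0$,
$$p(\tau)\ge\tfrac12-C\sqrt\tau,\qquad p(\tau)\le C/\sqrt\tau,\qquad p((1+\omega)\tau)\ge p(\tau)-C\sqrt\omega.$$
So there are constants $\tau_-<\tau_+$ such that the algorithm doubles $\sigma$ when $\tau\le\tau_-$ and halves it when $\tau\ge\tau_+$.

By Eq. 10, $\hat p(\tau)\ge\beta$ implies $\hat p(2\tau)>\alpha$. A doubling and a halving are therefore never consecutive. It follows that a point reached with normalized step-size $\tau$ is left within $C(1+|\ln\tau|)$ iterations.

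At a move, $\tau\in(\tau_-,\tau_+)$ and $\hat p(\tau)>\alpha$. Hence $\hat p((1+\omega)\tau)>\alpha-2\epsilon-C\sqrt\omega$. The slab $\{-\omega<u\cdot z<0\}$ equals $S((u\cdot z)^2+\omega\,u\cdot z)$, so its empirical measure is at most $\epsilon+C\sqrt\omega$.

For a small constant $\omega$, some $\delta_i$ therefore succeeds at $(1+\omega)\tau$ and lies outside the slab, which forces $u\cdot\delta_i\le-\omega$. This mutation satisfies
$$f(x+\sigma\delta_i)-f(x)=\sigma|g|\big(\tau Y(\delta_i)+u\cdot\delta_i\big)\le-\frac{\omega^2\sigma|g|}{1+\omega}\le-\frac{c\,|g|^2}{\operatorname{tr}H}.\tag{11}$$

**Step 3: counting iterations.** Let $x_0,x_1,\dots$ be the successive distinct search points, and suppose $X_t=x_J\ne x^*$. Put
$$\rho_j=\frac{|\nabla f(x_j)|^2}{2\lambda f(x_j)}\in[1,\kappa],\qquad\Delta_j=\ln\frac{f(x_j)}{f(x_{j+1})}.$$
Eq. 11 gives $\Delta_j\ge c\rho_j\lambda/\operatorname{tr}H$.

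A move leaves $\sigma$ unchanged, so it multiplies $\tau$ by the ratio of the gradient norms. The time spent at $x_j$, for $j\ge1$, is thus at most $C(1+\ln\rho_{j-1}+\ln\rho_j+\Delta_{j-1})$. Using $1+\ln\rho\le\rho$, we get
$$t\le t_0+C\sum_{j<J}(\rho_j+\Delta_j)\le t_0+C\,\frac{\operatorname{tr}H}\lambda\,\ln\frac{f(X_1)}{f(X_t)}.$$
This is (i).

**Step 4: showing that the threshold is sharp.** Let $t_*$ attain the maximum defining $\beta^*$. Start at $x=0$ with $\sigma=1$ and take, up to an additive constant,
$$f(s,y)=\frac{s^2}{4t_*}+\frac{t_*|y|^2}{4(d-1)}-s.$$
As $d\to\infty$, $f(\delta)$ tends in law to $(\xi^2-4t_*\xi+t_*^2)/(4t_*)$ and $f(2\delta)$ tends in law to $(\xi-t_*)^2/t_*$, with $\xi$ standard normal. The success probabilities at $\sigma=1$ and $\sigma=2$ thus tend to $\beta^*$ and 0. By Hoeffding's inequality, the algorithm alternates between these two step-sizes with the stated probability. □

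The minimum of several convex quadratic functions is in general not quasi-convex, whereas their maximum is convex. For sampling, the minimum turns out to be the easier case.

**Corollary 2:** *(i) Over all minima of $m$ convex polynomials of degree at most 2, a random pattern satisfies $\mathbb E\sup|\hat p-p|\le Cm\,\psi(k,d)$.*

*(ii) Over all maxima of two such polynomials, every pattern with $k\le cd^2$ satisfies $\sup|\hat p-p|\ge c$.*

**Proof:** (i) If $f=\min_jf_j$, each polynomial $z\mapsto f_j(x+\sigma z)-f(x)$ is convex and nonnegative at 0. So the success set is a union of $m$ sets $S(q)$ with $q\in Q$.

By symmetrization, the normalized Rademacher average of the indicators of the $S(q)$ is at most $2\mathbb ED^++k^{-1/2}\le C\psi$. The identity $\max(s,t)=(s+t+|s-t|)/2$ and contraction show that Rademacher averages are subadditive under maxima. A second symmetrization gives the result.

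(ii) Take $a$ from Eq. 8 and $r=\lfloor a^3n/4\rfloor$. The condition $1\le k\le cd^2$ makes $d$ large, so $r\ge1$. At $x=0$ and $\sigma=1$, the function $\max(s,\ a/\sqrt r-V_M)$ has success set
$$B_M=\{s<0,\ \sqrt r\,V_M>a\}.$$
By Eq. 8 and symmetry in $s$, we have $\mu(B_{P/r})\ge2a$.

For a uniform $P$, some trace of $B_{P/r}$ on the pattern has probability at least $2^{-k}$. As in Step 6 of Section 3, the corresponding barycenter $\bar M$ gives the same trace. By Chebyshev's inequality, (T1) and Eq. 9,
$$\mu(B_{\bar M})\le\frac2{a^2}\Big(\frac rn+\frac{Ck}{nr}\Big)\le a$$
when $c$ is small. One of the two sets therefore has error at least $a/2$. □

## 5 Discussion and Conclusion

For small $\epsilon$, the uniform law behind derandomized sampling holds on all convex quadratics with expected error $\epsilon$ exactly when $k$ is at least of order $\min(d/\epsilon^5,d^{7/4}/\epsilon^2)$. To our knowledge, no bound below the VC-dimension was previously known for this class. The gain over $d^2/\epsilon^2$ is a factor $d$ at fixed accuracy, and at least $d^{1/4}$ at every accuracy.

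### 5.1 Extensions

The thresholds used in [6] have the form $\beta=1/2-\alpha$, with $\alpha$ chosen from a bound on the conditioning. By Corollary 1, one absolute $\alpha$ works for all dimensions and condition numbers, and no $\alpha>1/2-\beta^*\approx0.076$ does.

The rate $\lambda/\operatorname{tr}H$ per iteration is the one proved in [11] for the (1+1)-ES with fresh mutations, under a smallness condition on $\operatorname{tr}(H^2)/(\operatorname{tr}H)^2$. We need no such condition, but each of our iterations costs $k$ evaluations.

Since Alg. 1 uses only comparisons, its trajectories and sampling errors are unchanged by strictly increasing transformations of $f$.

### 5.2 Limitations

The lower bounds of the Main Theorem use badly conditioned quadratics. Under a fixed bound on the condition number, the upper bound still applies and order $d$ remains optimal at fixed accuracy. We have not determined the exact dependence on $\epsilon$ in that case.

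The optimality of random patterns among all patterns is proved only for $k\le cd^{9/4}$. Quasi-random patterns may do better beyond this range.

We have not computed the constants, and $\alpha_0$ comes from a compactness argument. Finally, Corollary 2 concerns the sampling error only. It does not assert that Alg. 1 finds the global optimum of a multimodal function.
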